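\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\dt}{\rightsquigarrow}
\newcommand{\eqv}{\leftrightsquigarrow}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}

\title{Bounding the Edge-Aware Weisfeiler-Leman Algorithm\\ via Direct Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The NC-1-WL algorithm of Liu, Yu, and Ji refines the color of a node using both its neighbors and the edges joining them. Their main result places it strictly between 1-WL and 3-WL and shows that a neural model, NC-GNN, attains its power. The published argument for the 3-WL bound has a gap, and the valid derivations we know pass through counting logic, tensor languages, or intermediate refinement algorithms. In this work, we prove the full result from the definitions. The key step is a one-paragraph induction: two iterations of 3-WL list all triples through a node, and this list contains the next NC-1-WL color of that node. The comparisons with 1-WL and with NC-GNN each reduce to a one-line induction step. No external theorem on Weisfeiler-Leman algorithms is used.
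\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) are commonly compared through the Weisfeiler-Leman (WL) hierarchy \citep{wl68}. Ordinary message passing stops at its first level, 1-WL \citep{xu19,morris19}, and so cannot tell a hexagon from two triangles. \citet{liu24} remedy this by letting each node also see the edges inside its neighborhood. They call the resulting test NC-1-WL and its neural counterpart NC-GNN. In terms of the pairs of graphs distinguished, their main result is
\begin{equation}
\label{eq:main}
\text{1-WL}\;\subsetneq\;\text{NC-1-WL}\;=\;\text{injective NC-GNN}\;\subsetneq\;\text{3-WL}.
\end{equation}

The substantial part of Eq.~(\ref{eq:main}) is the last inclusion, which compares a coloring of nodes with a coloring of triples. As discussed in Section~\ref{sec:related} and Appendix~\ref{app:compare}, its original proof relies on a map that exists only for isomorphic graphs. The inclusion can be recovered from other work \citep{cfi92,geerts22,barcelo25}, by first translating NC-1-WL into another formalism and then bounding that formalism by 3-WL. Our goal is \textbf{a complete proof of Eq.~(\ref{eq:main}) with no intermediate formalism}.

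To this end, we hold one position of a triple fixed and let 3-WL vary the other two in turn. In the resulting list, every neighbor of the fixed node occurs $n$ times, where $n$ is the number of nodes, and every edge between its neighbors occurs twice. Dividing by $n$ and by $2$ gives the NC-1-WL update. The argument allows arbitrary node features and isolated nodes, and it does not wait for any coloring to stabilize.

\section{Preliminaries}

Graphs are finite, simple, and undirected. Each node $v$ has a feature $x_v$ and a set of neighbors $\N_v$. Multisets are written $\ms{\cdots}$. We always compare two graphs $\mathcal G$ and $\mathcal H$. A \emph{coloring} is a function on the nodes of both graphs, or on the ordered triples of nodes of $\mathcal G$ and those of $\mathcal H$. Its \emph{histogram} on one graph is the multiset of values it takes there.

\textbf{Definition 1} (Determination). A coloring $\alpha$ \emph{determines} a coloring $\beta$, written $\alpha\dt\beta$, if $\beta=\pi\circ\alpha$ for one function $\pi$ common to both graphs. In that case, equal histograms of $\alpha$ imply equal histograms of $\beta$. We write $\alpha\eqv\beta$ if each determines the other.

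\textbf{Weisfeiler-Leman algorithms}. An injective hash only renames colors, so we leave it out. 1-WL starts from $b^{(0)}(v)=x_v$ and sets
\[
b^{(\ell+1)}(v)=\bigl(b^{(\ell)}(v),\ms{b^{(\ell)}(u)\mid u\in\N_v}\bigr).
\]
As in \citet{liu24}, 3-WL means the non-folklore version. The initial color $\chi^{(0)}(v_1,v_2,v_3)$ records the feature at each position and which pairs of positions are adjacent. It may also record which positions are equal; our proofs hold under either convention. With $u$ ranging over the nodes of the graph containing the triple,
\begin{equation}
\label{eq:3wl}
\begin{aligned}
\chi^{(t+1)}(v_1,v_2,v_3)=\bigl(&\chi^{(t)}(v_1,v_2,v_3),\ \ms{\chi^{(t)}(u,v_2,v_3)}_u,\\
&\ms{\chi^{(t)}(v_1,u,v_3)}_u,\ \ms{\chi^{(t)}(v_1,v_2,u)}_u\bigr).
\end{aligned}
\end{equation}
In particular, $\chi^{(t)}\dt\chi^{(0)}$. An algorithm \emph{distinguishes} $\mathcal G$ and $\mathcal H$ if their histograms differ at some iteration. Stopping at convergence gives the same verdict: once an iteration splits no color class of the two graphs taken together, no later one does.

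\section{The Power of the NC-1-WL Algorithm}

In this section, we recall NC-1-WL and state the two strict inclusions in Eq.~(\ref{eq:main}).

\textbf{Definition 2} (View). The \emph{view} of a node $v$ under a node coloring $\alpha$ is
\[
S[\alpha](v)=\Bigl(\alpha(v),\ \ms{\alpha(u)\mid u\in\N_v},\ \ms{\,\ms{\alpha(u),\alpha(w)}\mid \{u,w\}\text{ is an edge inside }\N_v}\Bigr).
\]
NC-1-WL is the iteration $c^{(0)}(v)=x_v$, $c^{(\ell+1)}=S[c^{(\ell)}]$. If $\beta=\pi\circ\alpha$, then applying $\pi$ to every color in $S[\alpha](v)$ produces $S[\beta](v)$. Hence
\begin{equation}
\label{eq:mono}
\alpha\dt\beta\quad\text{implies}\quad S[\alpha]\dt S[\beta].
\end{equation}

The following are Theorems 1 and 2 of \citet{liu24}, with iteration counts made explicit. We prove them in Appendices~\ref{pf:1} and~\ref{pf:2}.

\begin{theorem}
\label{th:1}
(1) Graphs distinguished by 1-WL at iteration $\ell$ are distinguished by NC-1-WL at iteration $\ell$. (2) Some pair is distinguished by NC-1-WL and not by 1-WL.
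\end{theorem}

\begin{theorem}
\label{th:2}
(1) Graphs distinguished by NC-1-WL at iteration $\ell$ are distinguished by 3-WL at iteration $2\ell$. (2) Some pair is distinguished by 3-WL and not by NC-1-WL.
\end{theorem}

The induction behind Theorem~\ref{th:2} shows that the color of \emph{every} triple determines the colors of \emph{all three} of its nodes. With this hypothesis, we never have to move a node to another position, single out the triples $(v,v,v)$, or match the nodes of one graph with those of the other.

\section{The Power of the NC-GNN Framework}

We now turn to the equality in Eq.~(\ref{eq:main}). An NC-GNN starts from $h^{(0)}(v)=x_v$, or from an injective encoding of $x_v$. Writing $S[h^{(\ell)}](v)=(z,X,W)$, it computes
\[
h^{(\ell+1)}(v)=f^{(\ell)}_{\mathrm{update}}\bigl(z,\ f^{(\ell)}_{\mathrm{aggregate}}(X),\ f^{(\ell)}_{\mathrm{communicate}}(W)\bigr).
\]
After $L$ layers, it applies a readout function to the histogram of $h^{(L)}$. We call a layer \emph{injective} if its output is an injective function of the view $(z,X,W)$. This holds whenever its three functions are injective, so the next statement contains Theorem 3 of \citet{liu24}. We prove it in Appendix~\ref{pf:3}.

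\begin{theorem}
\label{th:3}
An NC-GNN with $L$ injective layers and an injective readout gives different outputs on two graphs if and only if NC-1-WL distinguishes them within $L$ iterations.
\end{theorem}

Theorems~\ref{th:1}--\ref{th:3} establish Eq.~(\ref{eq:main}). For completeness, we also show that injective layers can be built from sums. The next lemma contains Lemmas 4 and 5 of \citet{liu24}, and removes their cardinality bound at the cost of one extra coordinate. Its proof is in Appendix~\ref{pf:4}.

\begin{lemma}
\label{lem:4}
Let $\mathcal X$ be countable, and let $\mathcal W$ be the set of two-element multisets over $\mathcal X$. Let $z$ range over $\mathcal X$, and let $X$ and $W$ range over the finite multisets over $\mathcal X$ and $\mathcal W$, respectively. There are $f_1:\mathcal X\to\R^2$ and $f_2:\R^2\to\R^2$ such that
\[
s(X,W)=\sum_{x\in X}f_1(x)+\sum_{\ms{w_1,w_2}\in W}f_2\bigl(f_1(w_1)+f_1(w_2)\bigr)
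\]
is injective, and so is $s_\epsilon(z,X,W)=(1+\epsilon)f_1(z)+s(X,W)$ for every irrational $\epsilon$. Consequently, every function of $(X,W)$ factors through $s$, and every function of $(z,X,W)$ factors through $s_\epsilon$. If $|X|$ and $|W|$ are bounded, $\R^2$ can be replaced by $\R$.
\end{lemma}

The layer implemented by \citet{liu24} has the form
\begin{equation}
\label{eq:layer}
h^{(\ell+1)}(v)=F^{(\ell)}_1\Bigl((1+\epsilon)h^{(\ell)}(v)+\sum_{u\in\N_v}h^{(\ell)}(u)+\sum_{\text{edges }\{u,w\}\subseteq\N_v}F^{(\ell)}_2\bigl(h^{(\ell)}(u)+h^{(\ell)}(w)\bigr)\Bigr),
\end{equation}
where $F_1^{(\ell)}$ and $F_2^{(\ell)}$ are modeled by multi-layer perceptrons (MLPs). We deduce the following in Appendix~\ref{pf:5}.

\begin{corollary}
\label{cor:5}
Let the feature space be countable, let $\epsilon$ be irrational, and let $L\ge1$. For a suitable input encoding and suitable functions $F_1^{(\ell)},F_2^{(\ell)}$, the model with $L$ layers of Eq.~(\ref{eq:layer}) and sum readout distinguishes the same pairs as $L$ iterations of NC-1-WL. One-hot features need no encoding. On any finite family of graphs, the functions can be taken to be ReLU MLPs.
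\end{corollary}

\section{Related Work}
\label{sec:related}

The standard way to bound a refinement algorithm by 3-WL is through logic. \citet{cfi92} show that 3-WL colors capture three-variable logic with counting quantifiers; see also \citet{grohe21}. \citet{geerts22} build on this connection to bound any model written in a tensor language with three indices. Either result yields Theorem~\ref{th:2}(1) once NC-1-WL is expressed in the corresponding language. Our induction rests on the same principle as the easy direction of these results, namely that one iteration accounts for one bound variable.

The closest earlier argument is due to \citet{barcelo25}. They introduce an edge coloring, EB-1WL, and prove by induction that the stable color of an edge determines the NC-1-WL colors of both endpoints. Their induction step also unfolds two refinements to reach the triangles at a node, and they also finish by dividing out an overcount. Our contribution is to run this pattern directly on triples, where the edge coloring and the further comparisons needed to reach 3-WL drop out. Appendix~\ref{app:compare} gives the details.

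The remaining ingredients are known. The two separating pairs are standard \citep{grohe21,barcelo25}. The induction for Theorem~\ref{th:3} is a condensed form of the one in \citet{xu19} and \citet{liu24}. Base-$N$ codes and the irrational $\epsilon$ come from \citet{xu19}, and \citet{liu24} already give nodes and pairs disjoint sets of codes. Logarithms of primes are used for color refinement by \citet{kersting14}, and linear independence over $\mathbb Q$ is used for GNNs by \citet{bravo24}.

\section{Conclusions}

We have proved from the definitions that NC-1-WL lies strictly between 1-WL and 3-WL and that injective NC-GNNs match it. The upper bound needs only the list of triples through a node, and the other comparisons need only that views respect renaming of colors. The same proof bounds by 3-WL any node update that can be computed from that list.

\appendix

\section{Proofs of Theorems and Lemmas}

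Below, $C_k$ is the cycle on $k$ nodes and $2C_k$ consists of two disjoint copies of it. All their nodes carry the same feature.

\subsection{Proof of Theorem 1}
\label{pf:1}

\begin{proof}
(1) We have $c^{(0)}=b^{(0)}$. If $c^{(\ell)}\dt b^{(\ell)}$, then Eq.~(\ref{eq:mono}) gives
\[
c^{(\ell+1)}=S[c^{(\ell)}]\dt S[b^{(\ell)}]\dt b^{(\ell+1)},
\]
where the last step discards the third entry of the view. So $c^{(\ell)}\dt b^{(\ell)}$ for all $\ell$.

(2) The graphs $C_6$ and $2C_3$ are 2-regular on six nodes, so at each iteration 1-WL gives all twelve nodes one color. The third entry of $c^{(1)}(v)$ is empty in $C_6$ and nonempty in $2C_3$.
\end{proof}

\subsection{Proof of Theorem 2}
\label{pf:2}

\begin{proof}
(1) We show by induction on $\ell$ that
\begin{equation}
\label{eq:claim}
\boxed{\ \chi^{(2\ell)}(v_1,v_2,v_3)\ \text{ determines }\ \bigl(c^{(\ell)}(v_1),\,c^{(\ell)}(v_2),\,c^{(\ell)}(v_3)\bigr).\ }
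\end{equation}
For $\ell=0$, the initial color records the features. Assume the claim for $\ell$, and take a triple in either graph, which has $n$ nodes, say. By Eq.~(\ref{eq:3wl}), $\chi^{(2\ell+2)}(v_1,v_2,v_3)$ contains $\ms{\chi^{(2\ell+1)}(v_1,u,v_3)}_u$, and the member indexed by $u$ contains $\ms{\chi^{(2\ell)}(v_1,u,w)}_w$. Merging these multisets, we obtain
\[
M=\ms{\chi^{(2\ell)}(v_1,u,w)}_{u,w},
\]
and also $n=\sqrt{|M|}$. Each member of $M$ reveals the adjacencies among $v_1,u,w$ and, by induction, their three colors under $c^{(\ell)}$. We read off the view of $v_1$ as follows.
\begin{itemize}
\item Any member gives $c^{(\ell)}(v_1)$.
\item The members with $u$ adjacent to $v_1$ list $c^{(\ell)}(u)$ exactly $n$ times for each $u\in\N_{v_1}$.
\item The members with $v_1,u,w$ pairwise adjacent list $\ms{c^{(\ell)}(u),c^{(\ell)}(w)}$ exactly twice for each edge $\{u,w\}$ inside $\N_{v_1}$.
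\end{itemize}
Dividing the multiplicities by $n$ and by $2$ gives $c^{(\ell+1)}(v_1)$, by a rule that is the same in both graphs. Holding the second or third position fixed instead gives $c^{(\ell+1)}(v_2)$ and $c^{(\ell+1)}(v_3)$. This proves Eq.~(\ref{eq:claim}).

If the histograms of $\chi^{(2\ell)}$ agree, then the graphs have the same number $n$ of nodes and, by Eq.~(\ref{eq:claim}), the same multiset $\ms{c^{(\ell)}(v_1)}_{v_1,v_2,v_3}$. This multiset is the histogram of $c^{(\ell)}$ repeated $n^2$ times, so the histograms of $c^{(\ell)}$ agree.

(2) The graphs $C_8$ and $2C_4$ are 2-regular and triangle-free on eight nodes, so at each iteration NC-1-WL gives all sixteen nodes one color. The last multiset in $\chi^{(1)}(v_1,v_2,v_3)$ reveals the number of common neighbors of $v_1$ and $v_2$. This number is $1$ for nodes at distance two in $C_8$, and it is always $0$ or $2$ in $2C_4$.
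\end{proof}

\subsection{Proof of Theorem 3}
\label{pf:3}

\begin{proof}
We have $c^{(0)}\eqv h^{(0)}$. If $c^{(\ell)}\eqv h^{(\ell)}$ with $\ell<L$, then Eq.~(\ref{eq:mono}) and the injectivity of the layer give
\[
c^{(\ell+1)}=S[c^{(\ell)}]\eqv S[h^{(\ell)}]\eqv h^{(\ell+1)}.
\]
Thus $c^{(L)}\eqv h^{(L)}$. As the readout is injective, the outputs differ exactly when the histograms of $c^{(L)}$ differ. Since $c^{(L)}\dt c^{(\ell)}$ for $\ell\le L$, this happens exactly when NC-1-WL distinguishes the graphs within $L$ iterations.
\end{proof}

\subsection{Proof of Lemma 4}
\label{pf:4}

\begin{proof}
Assign distinct primes $p_y$ to the elements $y$ of the countable disjoint union $\mathcal X\sqcup\mathcal W$, and put $e(y)=(p_y,\log p_y)$. By unique factorization, a finite multiset $Y$ is determined by $\sum_{y\in Y}e(y)$. We may therefore define
\[
f_1(x)=e(x),\qquad f_2\bigl(e(w_1)+e(w_2)\bigr)=e\bigl(\ms{w_1,w_2}\bigr),
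\]
with $f_2=0$ elsewhere. Then $s(X,W)$ is the sum of $e$ over $X\sqcup W$, so it determines $X$ and $W$. The first coordinate of $s_\epsilon(z,X,W)$ is $\epsilon p_z$ plus an integer. As $\epsilon$ is irrational, this determines $p_z$, hence $z$. Subtracting $(1+\epsilon)f_1(z)$ leaves $s(X,W)$.

In the bounded case, take an integer $N>2$ exceeding every $|X|+|W|$, and use $e(y)=N^{p_y}$ instead. These are again distinct integers, and base-$N$ digits recover any multiset of fewer than $N$ elements from its sum. The same argument applies.
\end{proof}

\subsection{Proof of Corollary 5}
\label{pf:5}

\begin{proof}
Apply Lemma~\ref{lem:4} to a countably infinite set $\mathcal X$ containing the features. Put $h^{(0)}(v)=f_1(x_v)$ and $F_2^{(\ell)}=f_2$, and let $F_1^{(\ell)}$ map the countable range of $s_\epsilon$ injectively into $f_1(\mathcal X)$. All representations then lie in $f_1(\mathcal X)$. The layers are injective because $s_\epsilon$ is, and the encoding and sum readout are injective because $s(\cdot,\emptyset)$ is. Theorem~\ref{th:3} applies.

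For unencoded one-hot features, only the first layer changes. For each of the finitely many pairs $w=\ms{w_1,w_2}$ of features, choose a real $t_w$ so that $1$, $\epsilon$, and the $t_w$ are linearly independent over $\mathbb Q$. Set $F_2^{(0)}(w_1+w_2)=(t_w,0,\dots,0)$. In the input to $F_1^{(0)}$, the coefficients of $\epsilon$, $1$, and $t_w$ give $z$, $z+\sum_{x\in X}x$, and the multiplicity of $w$ in $W$, respectively. So this input determines the view, and we again let $F_1^{(0)}$ inject its countably many values into $f_1(\mathcal X)$.

On a finite family of graphs, each function is evaluated at finitely many points. A ReLU MLP matches it there exactly: project the points injectively onto a line and interpolate piecewise linearly.
\end{proof}

\section{More Comparisons with Related Work}
\label{app:compare}

Nothing in this appendix is used in the proofs above.

\subsection{Direct Counting \emph{vs.} the Original Argument}

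Appendix A.2 of \citet{liu24} starts from two graphs that 3-WL does not distinguish. It then asserts that some injection $g$ between their node sets preserves the initial color of every triple. The graphs have equal size, and initial colors record features and adjacency, so such a $g$ is an isomorphism. It need not exist: the Shrikhande graph and the line graph of $K_{4,4}$ are not isomorphic, yet 3-WL does not distinguish them \citep{grohe21}. The theorem itself is correct, and Eq.~(\ref{eq:claim}) replaces this step.

\subsection{Direct Counting \emph{vs.} Logic and Tensor Languages}

A proof through counting logic has two inductions. One runs over formulas and shows that 3-WL colors decide them. The other constructs a three-variable formula for each NC-1-WL color, which requires reusing variables and expressing a count of edges through nested counts of single nodes. The tensor language of \citet{geerts22} makes the second task easy by moving the work into its general separation theorem. That theorem is stated for folklore 2-WL, which must then be compared with 3-WL. Appendix~\ref{pf:2} has one induction and needs no language.

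\subsection{Direct Counting \emph{vs.} Edge Colorings}

The route through \citet{barcelo25} is the chain
\[
\text{NC-1-WL}\subseteq\text{EB-1WL}\subseteq\text{folklore 2-WL}\subseteq\text{3-WL}.
\]
Its first link is a sharper bound than Theorem~\ref{th:2}(1), and is proved there for graphs without features or isolated nodes. That link alone uses an induction like ours, together with the stable edge coloring, an auxiliary induction showing that the color of $(u,v)$ determines that of $(v,u)$, and a division by node degrees. On triples, the symmetry of Eq.~(\ref{eq:3wl}) makes the auxiliary induction unnecessary, every node is counted equally often, and the other two links disappear. Table~\ref{tab:compare} summarizes the comparison.

\begin{table}[h]
\centering
\caption{What each derivation of Theorem~\ref{th:2}(1) needs beyond one induction over NC-1-WL iterations.}
\label{tab:compare}
\small
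\begin{tabular}{lll}
\toprule
Route & Auxiliary objects & Further results \\
\midrule
Counting logic & three-variable formulas & 3-WL colors decide these formulas \\
Tensor language & tensor expressions, folklore 2-WL & separation theorem; folklore 2-WL $\subseteq$ 3-WL \\
Edge colorings & EB-1WL, folklore 2-WL & edge reversal; two more inclusions \\
\midrule
Direct counting (ours) & none & none \\
\bottomrule
\end{tabular}
\end{table}

\end{document}
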